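\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ecc}{\operatorname{ecc}}

\begin{document}

\title{Cube-Root Messages for Contact Tracing with Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward contact tracing ranks infected individuals by the likelihood that they started an outbreak. Tan, Yu, Chen and Poor base their DeepTrace algorithm on a theorem stating that a graph neural network (GNN) can approximate these likelihoods with one more layer than the diameter. Their GNN depends on the epidemic network, its error is additive, and its size is not bounded. We construct a single GNN of polynomial size that computes all log-likelihoods within $\epsilon$ on every epidemic tree with at most $N$ nodes and diameter at most $D$. It has $D$ layers and node embeddings of $\widetilde O((ND/\epsilon)^{1/3})$ bits. With $\sqrt D$ more layers, messages of $\widetilde O((N/\epsilon)^{1/3})$ bits suffice. The exponent $1/3$ is optimal: for every architecture, depth times message size is $\Omega(N^{1/3})$ already on trees of diameter four. The cube root comes from a convexity property that is preserved by the likelihood recursion. We also show that the earlier theorem fails on networks with cycles.
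\end{abstract}

\section{Introduction}
Contact tracing can look forward, to the people whom a patient has exposed, or backward, to the origin of the patient's infection. Backward tracing is a way to uncover superspreading events \cite{kojaku}. Its statistical core is the likelihood that a given individual is the source of the observed epidemic network. This likelihood is a sum over all possible infection orders, and the terms of the sum differ as soon as individuals have different numbers of contacts.

The DeepTrace algorithm of Tan, Yu, Chen and Poor \cite{deeptrace} trains a graph neural network (GNN) to predict the logarithm of this sum. Each node of a GNN summarizes what it knows in a short vector and passes it to its neighbors. In this paper, we ask how short that vector can be. On a regular tree, subtree sizes are enough to rank the nodes. On general trees with $N$ nodes, we show that about $N^{1/3}$ bits are sufficient for computing the likelihoods, and necessary in the worst case.

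\subsection{Related Works}
Shah and Zaman \cite{shah} formulated source detection as maximum likelihood (ML) estimation in the Susceptible-Infectious (SI) model and solved it on regular trees. Yu, Tan and Fu \cite{ytf} treated finite regular graphs and regular graphs with cycles. Yu and Tan \cite{yt} gave a continuous-time recursion across a bridge, and a message-passing algorithm that is exact for starlike trees. Our Lemma~\ref{lem:int} is an integrated form of their recursion.

The closest result to ours is \cite[Theorem 3]{deeptrace}. It states that for a given epidemic network and $\epsilon>0$, some GNN with at most $\mathrm{diam}+1$ layers approximates every likelihood within additive error $\epsilon$. The parameters depend on the network, and the proof, by universal approximation, bounds neither the embeddings nor the number of neurons. Moreover, likelihoods can be exponentially small, so an additive guarantee need not control the log-likelihoods on which DeepTrace is trained. The universality theorem of Loukas \cite{loukas} covers all graphs at once, with unique identifiers and unrestricted width. Its method is to forward the whole graph, which takes at least linearly many bits. We know of no earlier sublinear bound, or of any polynomial lower bound, for the source likelihood.

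Several of our tools are borrowed. Loukas \cite{loukas} used communication bounds from distributed computing to limit the depth times the width of a GNN, and pipelining is standard in that field \cite{peleg}. The accumulation of logarithmic errors in belief propagation is studied in \cite{ihler}, and bounded-memory belief propagation for a different inference problem in \cite{jain}. Functions with a convex derivative have cube-root metric entropy \cite{gao} and admit shape-preserving spline approximations with free knots \cite{ks}. Lemma~\ref{lem:sketch} adapts this idea. The new ingredients are the proof that likelihood messages have such a shape (Lemma~\ref{lem:convex}) and a family of trees that attains the cube root.

\subsection{Main Contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} strengthens \cite[Theorem 3]{deeptrace} on trees. Without increasing the depth, it gives one GNN for all trees, relative error, polynomial size and sublinear embeddings. Proposition~\ref{prop:cycle} shows that neither theorem holds for all graphs.
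\item Theorem~\ref{thm:lower} shows that the depth is optimal, and that the worst-case message size is optimal up to logarithmic factors for constant $\epsilon$.
\item As a complement on the forward side, Proposition~\ref{prop:forward} obtains the shortest-path property of \cite[Theorem 1]{deeptrace} without its balance assumption, by changing the search order.
\end{itemize}

\section{Contact Tracing Problem Formulation}
\subsection{Epidemic Spreading Model}
An infection starts at one node of an underlying network $\mathbb G$. At each step, it crosses a uniformly random edge leaving the infected set. The \emph{epidemic network} $G$ is the subgraph induced by the first $n\ge2$ infected nodes. We write $d(v)$ and $\hat d(v)$ for the degrees of $v$ in $\mathbb G$ and $G$, $u\sim v$ for adjacency in $G$, and $\ecc(v)$ for the largest distance from $v$ in $G$.

An ordering $\sigma=(v_1,\dots,v_n)$ of $G$ is \emph{permitted} if every node but the first has an earlier neighbor. Let $B_i$ count the edges of $\mathbb G$ leaving $\{v_1,\dots,v_i\}$, and let $\Phi_i$ count those that end at $v_{i+1}$. The likelihood of the source $v$ is
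\begin{equation}\label{eq:lik}
\PP(G\mid v)=\sum_{\sigma\text{ permitted},\ v_1=v}\ \prod_{i=1}^{n-1}\frac{\Phi_i}{B_i}.
\end{equation}
Put $a_u=d(u)-2$. If $G$ is a tree, then $\Phi_i=1$ and $B_i=2+\sum_{j\le i}a_{v_j}$.

\subsection{Graph Neural Network Model}
We use message-passing networks \cite{gilmer} with sum aggregation and multilayer perceptrons. This is the form used in the proof of \cite[Theorem 3]{deeptrace}, although its statement has an LSTM aggregator. The embeddings are
\begin{equation}\label{eq:gnn}
\begin{aligned}
\mathbf h_v^{(0)}&=E\big(d(v),\hat d(v)\big),\\
\mathbf h_v^{(l)}&=U\Big(\mathbf h_v^{(l-1)},\sum_{u\sim v}R\big(\mathbf m_u^{(l-1)}\big)\Big),
\end{aligned}
\end{equation}
where $E,U,R$ are ReLU networks shared by all nodes and layers. Their total number of parameters is the \emph{size} of the GNN. The \emph{message} $\mathbf m_v^{(l)}$ consists of the first $W$ coordinates of $\mathbf h_v^{(l)}$, and the output $y_v^{(l)}$ is a fixed linear function of $\mathbf h_v^{(l)}$.

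Since one real number can encode an entire graph, we require embeddings to be binary vectors and count bits. Nodes have no identifiers. The features of \cite{deeptrace} are the constant $1$, the ratio $\hat d(v)/d(v)$, and a normalized distance to the uninfected nodes. One additional layer recovers our two features from the first two of these.

\subsection{Trees and General Graphs}
The proof of \cite[Theorem 3]{deeptrace} invokes the likelihood formula for trees, but the statement allows any epidemic network. In that generality it fails, because of the well-known inability of GNNs to separate the nodes of a regular graph \cite{xu}.

\begin{proposition}\label{prop:cycle}
There is an epidemic network with $12$ nodes on which $\PP(G\mid v)$ is not constant, while every GNN of the form \eqref{eq:gnn}, or of the form used in \cite{deeptrace}, has the same output at all nodes.
\end{proposition}

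We therefore work with the class $\mathcal T(N,D,\Delta)$ of epidemic networks that are trees with at most $N$ nodes, diameter at most $D$, and $d(v)\le\Delta$ for all $v$. The underlying network may have cycles through uninfected nodes. All proofs are in the Appendix.

\section{Forward Contact Tracing by Smallest Branches}
We first consider briefly how the data are collected. In this section only, $\mathbb G$ is an infinite regular tree. The ML nodes of a subtree are then its \emph{centroids}, the nodes whose removal leaves no component with more than half of the nodes \cite{shah}. Starting from an index case $G_1$, the tracer obtains $G_{i+1}$ by adding an infected neighbor of $G_i$. It changes its estimate only when that node ceases to be a centroid.

By \cite[Theorems 1 and 2]{deeptrace}, breadth-first search moves the estimate along a shortest path if the leaves of $G$ are balanced around some node, and depth-first search returns it to any node at most logarithmically often. Consider instead the following rule. Among the components of $G-c$ that are not fully traced, where $c$ is the current estimate, extend one with the fewest traced nodes. This requires knowing only which contacts of traced nodes are infected.

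\begin{proposition}\label{prop:forward}
Under this rule, for every $G$ and every index case, the estimates with repetitions deleted form the shortest path from the index case to an ML node of $G$.
\end{proposition}

Thus no balance assumption is needed, and a discarded estimate never returns. We now turn to backward tracing with arbitrary degrees.

\section{Backward Tracing with Cube-Root Messages}
\subsection{Overview and Main Result}
\begin{theorem}\label{thm:main}
Let $N,\Delta\ge2$ and $1\le D,J\le N$ be integers, and let $0<\epsilon\le1$. There is a GNN \eqref{eq:gnn}, whose size and construction time are polynomial in $N$, $\Delta$ and $1/\epsilon$, with message size
\[
W=O\Big(\Big(1+\frac{ND}{\epsilon J^2}\Big)^{1/3}\log^2\frac{N\Delta}{\epsilon}\Big),
\]
such that for all $G\in\mathcal T(N,D,\Delta)$ and all $v\in G$,
\[
\big|y_v^{(l)}-\log\PP(G\mid v)\big|\le\epsilon
\quad\text{for } l\ge\ecc(v)+J-1.
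\]
If $J=1$, the entire embedding has $W$ bits.
\end{theorem}

Let $\widetilde O$ hide the logarithmic factor. The choice $J=1$ gives $\mathrm{diam}(G)$ layers, or $\mathrm{diam}(G)+1$ with the features of \cite{deeptrace}, and embeddings of $\widetilde O((ND/\epsilon)^{1/3})$ bits. The choice $J=\lceil\sqrt D\rceil$ gives messages of $\widetilde O((N/\epsilon)^{1/3})$ bits for every diameter. In both cases, the node with the largest output has likelihood within a factor $e^{2\epsilon}$ of the maximum. The additive guarantee also follows, since $|e^{y_v}-\PP(G\mid v)|\le2\epsilon$.

The construction passes a function of one variable along each edge. These functions lie in a class that can be compressed to few parameters. Both compression and the recursion keep a function in that class, so errors only add up along the tree.

\subsection{Likelihood Messages and Their Convexity}
For a tree $G$, an edge $uw$ and $s>0$, define
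\begin{equation}\label{eq:rec}
\begin{aligned}
F_{u\to w}(s)&=e^{-a_us}\prod_{x\sim u,\ x\ne w}M_{x\to u}(s),\\
M_{u\to w}(s)&=\int_0^sF_{u\to w}(r)\,dr,\\
F_v(s)&=e^{-a_vs}\prod_{u\sim v}M_{u\to v}(s).
\end{aligned}
\end{equation}
Let $B=2+\sum_{u\in G}a_u$ be the number of edges leaving $G$. If $B=0$, then $G$ is a component of $\mathbb G$ and all likelihoods equal $1$.

\begin{lemma}\label{lem:int}
If $B\ge1$, then for every $S\in(0,\infty]$,
\[
1-\frac nS\le\frac{B}{\PP(G\mid v)}\int_0^Se^{-2s}F_v(s)\,ds\le1.
\]
\end{lemma}

Fix a finite $S$. Let $\kappa(y)=y-1-\log y$ for $y\ge1$, and $\kappa(y)=0$ for $y\le1$. For a measure $\mu$, write $\kappa\mu(s)=\int\kappa(s/t)\,\mu(dt)$. We call a function $F$ on $(0,S]$ \emph{admissible of order} $k\in\{0,1,\dots\}$ if
\begin{equation}\label{eq:adm}
\log F(s)=c+k\log s-as+\kappa\mu(s),
\end{equation}
where $a,c$ are real and $\mu$ is a nonnegative measure on $(0,S]$ with mass at most $k$ and $\int\mu(dt)/t<\infty$. We call $(k,a,c)$ the \emph{header} of $F$. Multiplying admissible functions adds their headers and their measures. Differentiating \eqref{eq:adm} gives
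\begin{equation}\label{eq:shape}
\begin{aligned}
sF'(s)/F(s)&=k-as+\int(s/t-1)^+\,\mu(dt),\\
s^2(\log F)''(s)&=\mu((0,s))-k\quad\text{a.e.}
\end{aligned}
\end{equation}
Hence $F$ is log-concave and $sF'/F$ is convex. It is classical that integration preserves the first property \cite{bb}. The key fact is that it preserves the two together.

\begin{lemma}\label{lem:convex}
Let $F$ be admissible with header $(k,a,c)$ and a finitely supported measure. Put $M(s)=\int_0^sF$, $g=sF'/F$ and $\psi=sF/M$. Then $M$ is admissible with header
\[
\Big(k+1,\ \tfrac{k+1}{k+2}\,a,\ c-\log(k+1)\Big)
\]
and measure $\mu^*(dt)=t\psi''(t)\,dt$. Moreover,
\begin{equation}\label{eq:mass}
\mu^*((0,s])=k+1-\psi(s)\big(\psi(s)-g(s)\big).
\end{equation}
\end{lemma}

\subsection{Message Compression}
From now on, ``polynomial'' means polynomial in $N$, $\Delta$ and $1/\epsilon$, and $\|\cdot\|$ is the supremum norm on $(0,S]$. Set
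\begin{gather*}
\delta=\frac{\epsilon}{10ND},\qquad S=\frac{8N}{\epsilon},\qquad
\Lambda=\Big\lceil\log\frac{S^2N^2\Delta^2}{\delta}\Big\rceil,\\
K=\Lambda+\Big\lceil\Big(\frac{\Lambda^2}{J^2\delta}\Big)^{1/3}\Big\rceil.
\end{gather*}
Let $1/\gamma$ be the least multiple of $JK$ that is at least $4(N+\Lambda)e^\Lambda/\delta$. It is polynomially bounded. Put $I=\Lambda/\gamma$ and $t_i=Se^{i\gamma-\Lambda}$ for $0\le i\le I$. Divide $t_1,\dots,t_I$ into $J$ consecutive \emph{blocks} of equal size.

A \emph{grid measure} assigns a nonnegative integer multiple of $\gamma^2$ to each of $t_1,\dots,t_I$. A \emph{grid function} is an admissible function with a grid measure, $k\le N$, $a,c\in\gamma\mathbb Z$ and $|a|\le N\Delta$. Its $j$th block is the restriction of its measure to block $j$. Grid functions can be integrated block by block.

\begin{lemma}\label{lem:round}
Given a grid function $F$ of order $k<N$, one can compute in polynomial time a grid function $\mathcal IF$ of order $k+1$ with
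\[
\Big\|\log\mathcal IF-\log\int_0^{s}F\Big\|\le2\delta.
\]
This does not increase $|a|$ and changes $c$ by at most $1+\log N$. The new header depends only on the old one, and block $j$ of $\mathcal IF$ depends only on the header and blocks $1,\dots,j$ of $F$.
\end{lemma}

A grid function is too long to send. The next lemma compresses it, in a way that lets the receiver remove a factor it already knows.

\begin{lemma}\label{lem:sketch}
Let $\mu$ be a grid measure of mass at most $k$, where $1\le k\le N$. Each block of $\mu$ has a \emph{sketch} of $O(K\Lambda)$ bits with the following property. From the sketches and any grid measure $\nu\le\mu$, one can decode a grid measure $\bar\mu$ with the same mass as $\mu-\nu$ and
\[
\|\kappa\bar\mu-\kappa(\mu-\nu)\|\le(k+1)\delta.
\]
Sketching and decoding are deterministic, take polynomial time, and act on each block separately.
\end{lemma}

\subsection{The Algorithm}\label{sec:alg}
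Root $G$ at its center, the node of least eccentricity. If there are two centers, root each half at its own center, and let the two exchange upward packets. Appendix~G shows how nodes act at the right layers without knowing the center in advance.

\begin{enumerate}
\item \emph{Upward pass.} Let $w$ be the parent of $u$, or the other center. Node $u$ forms
\[
\widetilde F_{u\to w}=e^{-a_us}\prod_{x\sim u,\ x\ne w}\widetilde M_{x\to u}
\]
and emits the header and sketches of $\mathcal I\widetilde F_{u\to w}$. Decoding with $\nu=0$ defines $\widetilde M_{u\to w}$, which both $u$ and $w$ can compute.

\item \emph{Downward pass.} Once $w$ has all its incoming functions, it forms $\widetilde F_w=e^{-a_ws}\prod_{x\sim w}\widetilde M_{x\to w}$ and emits its header and sketches. Each child $u$ subtracts the header of $\widetilde M_{u\to w}$, decodes with $\nu$ equal to the measure of $\widetilde M_{u\to w}$, and applies $\mathcal I$. The result is $\widetilde M_{w\to u}$.

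\item \emph{Prediction.} Upward packets also carry the sum of $a_x$ over the sender's subtree, and downward packets carry $B$. Node $v$ outputs $0$ if $B=0$. Otherwise it outputs
\[
\log\Big(B\int_0^Se^{-2s}\widetilde F_v(s)\,ds\Big),
\]
evaluated to within $\epsilon/4$.
\end{enumerate}
The $J$ blocks of a function are sent in $J$ consecutive layers, one packet per block.

\section{Performance Limits}
The following bounds hold for any deterministic scheme in which each node starts from its features and, in each of $L$ layers, sends $W$ bits along each incident edge. The aggregator, the local computation and the local memory are unrestricted. In particular, the bounds cover DeepTrace with finite-precision embeddings and a fixed ordering of neighbors.

\begin{theorem}\label{thm:lower}
Let $N$ be sufficiently large and $4\le D\le N-2$. Suppose that $|y_v^{(L)}-\log\PP(G\mid v)|\le1$ for all $G\in\mathcal T(N,D,N)$ and all $v\in G$. Then
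\[
L\ge D\qquad\text{and}\qquad LW\ge N^{1/3}/51.
\]
The second bound holds even if nodes receive unique identifiers and all the features of \cite{deeptrace}.
\end{theorem}

Take $\epsilon=1$ and $\Delta=N$. Theorems~\ref{thm:main} and~\ref{thm:lower} then give two tight statements. First, for $4\le D\le N^{o(1)}$, the least embedding size at the optimal depth $D$ is $N^{1/3+o(1)}$ bits. Second, at depth $D+\lceil\sqrt D\rceil$, the least message size, maximized over $D$, lies between $\Omega(N^{1/3})$ and $O(N^{1/3}\log^2N)$.

\section{Conclusion}
One GNN of polynomial size approximates all source likelihoods on all epidemic trees of a given size to small relative error. Its messages need only about $N^{1/3}$ bits, and this exponent cannot be lowered. These results concern what a GNN can represent. We make no claim that training finds these parameters, and the polynomial bounding the size has not been optimized. It remains open whether the extra $\sqrt D$ layers can be removed at message size $\widetilde O(N^{1/3})$, and what the exact trade-off is when $D$ is a fixed power of $N$.

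\appendix

\subsection{Proof of Proposition~\ref{prop:cycle}}
Subdivide one edge of $K_4$ by a node $u$ and one edge of $K_{3,3}$ by a node $w$, and join $u$ to $w$. This gives a cubic graph $G$ with a bridge whose sides have $5$ and $7$ nodes. Attach $b\ge1$ uninfected neighbors to every node. All nodes have the same features and three neighbors in $G$. By induction they have the same embedding at every layer, even if the aggregator depends on the order of its inputs.

As $b\to\infty$, we have $B_i=ib+O(1)$ in \eqref{eq:lik}. The product $\prod_i\Phi_i$ counts the ways to choose an earlier neighbor for each node but the first. Hence
\[
11!\,b^{11}\,\PP(G\mid v)\longrightarrow\sum_T\Omega(T,v),
\]
where $T$ ranges over the spanning trees of $G$ and $\Omega(T,v)$ counts the permitted orderings of $T$ that start at $v$. This count is $12!$ divided by the product of the subtree sizes of $T$ rooted at $v$ \cite{shah}. Every $T$ contains the bridge, so $\Omega(T,u)/\Omega(T,w)=5/7$. The likelihoods of $u$ and $w$ therefore differ for large $b$.

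\subsection{Proof of Proposition~\ref{prop:forward}}
Suppose the estimate $c$ is a centroid of $G_i$ but not of $G_{i+1}$. If the extended branch had $k$ nodes in $G_i$, then $k\le i/2$ and $k+1>(i+1)/2$, so $k=i/2$. The neighbor $c'$ of $c$ in that branch is the unique centroid of $G_{i+1}$.

The other branches at $c$ have $k-1$ traced nodes in total. By the rule, they are all fully traced. The side of the edge $cc'$ containing $c$ thus has $i/2<n/2$ nodes in $G$, and contains no centroid of $G$. Every move therefore crosses one edge toward the centroids of $G$, and the final estimate is one of them.

\subsection{Proof of Lemma~\ref{lem:int}}
Unrolling \eqref{eq:rec} gives
\[
\int_0^Se^{-2s}F_v(s)\,ds=\int\exp\Big(-2r_v-\sum_ua_ur_u\Big)\prod_udr_u,
\]
over positive vectors $(r_u)_{u\in G}$ that decrease away from $v$ and have $r_v\le S$. Up to a null set, sorting the coordinates in decreasing order splits this region according to the permitted orderings that start at $v$.

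For such an ordering, substitute $\tau_i=r_{v_i}-r_{v_{i+1}}$ for $i<n$ and $\tau_n=r_{v_n}$. The Jacobian is $1$ and the integrand becomes $\exp(-\sum_iB_i\tau_i)$. The ordering thus contributes
\[
\Big(\prod_{i=1}^nB_i^{-1}\Big)\Pr(X_1+\dots+X_n\le S),
\]
where the $X_i$ are independent exponential variables with rates $B_i\ge1$. By Markov's inequality, the probability is at least $1-n/S$. Since $B_n=B$, summing over the orderings proves the lemma.

\subsection{Proof of Lemma~\ref{lem:convex}}
Near zero, $F(s)=e^cs^ke^{-as}$. With $a^*=a(k+1)/(k+2)$, we get
\begin{equation}\label{eq:zero}
M(s)=\frac{e^cs^{k+1}}{k+1}\big(1-a^*s+O(s^2)\big),
\end{equation}
and $\psi$ is analytic at zero with $\psi(0)=k+1$ and $\psi'(0)=-a^*$.

Since $F'/F$ is nonincreasing,
\[
\frac{F'(s)}{F(s)}M(s)\le\int_0^sF'(r)\,dr\le F(s),
\]
that is, $g\le\psi$. Put $p=1+g-\psi\le1$, and let a dot denote $s\,d/ds$. Then
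\[
\dot M=\psi M,\qquad\dot\psi=p\psi.
\]
By \eqref{eq:shape}, $g$ is continuous, convex and piecewise linear. Hence $\psi$ is continuously differentiable and piecewise smooth. Away from the breakpoints of $g$, define
\[
q=\frac{s^2\psi''}{\psi}=\frac{\ddot\psi-\dot\psi}{\psi}=\dot p+p^2-p.
\]
There $\ddot g-\dot g=0$, so $\ddot p-\dot p=-\psi q$ and
\[
\dot q=-\psi q+2p\dot p=(2p-\psi)q+2p^2(1-p).
\]
Multiplying by the integrating factor $M/\psi^2$ yields
\[
s\frac{d}{ds}\Big(\frac{Mq}{\psi^2}\Big)=\frac{2Mp^2(1-p)}{\psi^2}\ge0.
\]
At a breakpoint, $q$ has the same upward jump as $\dot g$. Thus $Mq/\psi^2$ is nondecreasing. It tends to $0$ at zero, so $q\ge0$ and $\mu^*$ is a nonnegative measure.

Integration by parts gives $\mu^*((0,s])=s\psi'-\psi+k+1$. This is \eqref{eq:mass}, and it is at most $k+1$ because $g\le\psi$. Finally, Taylor's formula reads
\[
\psi(s)=k+1-a^*s+\int(s/t-1)^+\,\mu^*(dt).
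\]
Dividing by $s$ and integrating gives \eqref{eq:adm} for $M$, with the constant determined by \eqref{eq:zero}.

\subsection{Proof of Lemma~\ref{lem:round}}
We modify the representation of $M$ in Lemma~\ref{lem:convex} in four steps. Note that $St_0N^2\Delta^2\le\delta$, $|a|t_0\le1$ and $S\le S/t_0=e^\Lambda$.

\emph{Step 1: delete the mass on $(0,t_0]$.} For $s\le t_0$, we have $\psi(s)=k+1-as\,\mathbb EY$, where $Y\in[0,1]$ has density proportional to $y^ke^{-asy}$. Hence
\[
\psi''(s)=2a^2\operatorname{Var}Y-a^3s\,\mathbb E(Y-\mathbb EY)^3\le a^2,
\]
since both central moments are at most $1/4$ in absolute value. As $\kappa(s/t)\le S/t$, the deletion changes $\log M$ by at most $St_0a^2\le\delta$.

\emph{Step 2: move the mass on $(t_{i-1},t_i]$ to $t_i$.} For $t\ge t_0$, both $\kappa(s/t)$ and its derivative in $\log t$ are at most $e^\Lambda$ in absolute value. The change is at most $N\gamma e^\Lambda$.

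\emph{Step 3: round the masses.} Lower each mass, by at most $2\gamma^2$, to a nonnegative multiple of $\gamma^2$. The change is at most $2\gamma^2Ie^\Lambda=2\Lambda\gamma e^\Lambda$.

\emph{Step 4: round the header.} Round $a^*$ toward zero to $\gamma\mathbb Z$, and move the constant term by at most $\gamma$ to $\gamma\mathbb Z$. The change is at most $\gamma(S+1)\le2\gamma e^\Lambda$.

No step increases the mass, so the result is a grid function. The total error is at most $\delta+(N+2\Lambda+2)\gamma e^\Lambda\le2\delta$. By \eqref{eq:mass}, the new mass at $t_i$ is computed from $F$ on $(0,t_i]$, and hence from the header and the masses at $t_1,\dots,t_i$.

For the running time, it suffices to evaluate \eqref{eq:mass} at each $t_i$ to within $\gamma^2/4$. By \eqref{eq:shape}, $\|g\|$ is polynomially bounded. Also $\psi\le1+\|g\|$, because $F(sy)\ge y^{\|g\|}F(s)$ for $0<y\le1$. We therefore need $M(t_i)$ only to inverse-polynomial relative accuracy. On $(0,t_0]$, integrate the power series of $s^ke^{-as}$. On $[t_0,S]$, the derivative $g/s$ of $\log F$ is polynomially bounded, so a Riemann sum with polynomially many terms suffices.

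\subsection{Proof of Lemma~\ref{lem:sketch}}
Split a block into $K$ consecutive runs of equal size. Mark the points at which the cumulative $\mu$-mass within the block first reaches $k/K,2k/K,\dots,k$. The \emph{cells} are the marked singletons and the maximal intervals of unmarked points within a run. There are at most $3K$ cells. Every unmarked cell has mass at most $k/K$ and length at most $h=\Lambda/(JK)\le1$ in the variable $\log t$.

Fix integers $z_i\ge0$ with $|\gamma z_i-1/t_i|\le\gamma$. For each cell $C$, the sketch lists its endpoints and the vector
\[
\gamma^{-2}\sum_{t_i\in C}\mu(\{t_i\})\,(1,i,z_i).
\]
The entries are polynomially bounded integers, so the sketch has $O(K\Lambda)$ bits.

The decoder subtracts the corresponding vector of $\nu$. It then writes the difference as $\sum_{t_i\in C}x_i(1,i,z_i)$ with integers $x_i\ge0$, and sets $\bar\mu(\{t_i\})=\gamma^2x_i$. A solution exists, because $\mu-\nu$ provides one. Dynamic programming over a polynomially bounded box in $\mathbb Z^3$ finds a solution in polynomial time. By the first coordinate, $\bar\mu$ and $\mu-\nu$ have the same mass on every cell.

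Fix $s\le S$. Cells lying in $[s,S]$ contribute nothing to the error at $s$. On a cell lying in $(0,s]$,
\[
\kappa(s/t_i)=s/t_i-1-\log(s/t_0)+i\gamma,
\]
which is within $S\gamma$ of a fixed linear combination of $1$, $i$ and $z_i$. These cells contribute at most $2NS\gamma\le\delta$ in total. At most one cell remains, and it is unmarked. On it, $0\le\kappa(s/t_i)\le e^h-1-h\le h^2$. Its contribution is therefore at most
\[
\frac kKh^2=\frac{k\Lambda^2}{J^2K^3}\le k\delta.
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Accuracy.} Let $n_{u\to w}$ be the number of nodes on the side of the edge $uw$ that contains $u$. By induction, every $\widetilde M_{u\to w}$ of Section~\ref{sec:alg} is a grid function of order $n_{u\to w}$ with $|a|\le\Delta n_{u\to w}$ and $|c|\le(1+\log N)n_{u\to w}$. In the downward pass this uses that the decoded function has the same header and mass as $\widetilde F_w/\widetilde M_{u\to w}$, which is a product of grid functions.

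Let $\eta_{u\to w}=\|\log\widetilde M_{u\to w}-\log M_{u\to w}\|$. Such errors are subadditive under multiplication and do not grow under integration. Lemmas~\ref{lem:round} and~\ref{lem:sketch} give
\[
\eta_{u\to w}\le\sum_{x\sim u,\ x\ne w}\eta_{x\to u}+(k_{u\to w}+3)\delta,
\]
where $k_{u\to w}=n_{u\to w}$ in the upward pass and $k_{u\to w}\le N$ in the downward pass. Consider the edges of $G$ directed toward a fixed node $v$. At most $D$ of them belong to the downward pass. The sum of $n_{u\to w}$ over all of them equals the sum of the distances to $v$, which is at most $ND$. Hence
\[
\|\log\widetilde F_v-\log F_v\|\le(2ND+3N)\delta\le\epsilon/2.
\]
By Lemma~\ref{lem:int}, truncation at $S$ adds at most $-\log(1-\epsilon/8)\le\epsilon/4$. The final integral is evaluated to within $\epsilon/4$ in the logarithm, as in Appendix~E. The total error is at most $\epsilon$.

\emph{Schedule.} First let $J=1$. A packet emitted at layer $l$ is heard by all neighbors at layer $l+1$. Each node $v$ follows three rules.
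\begin{enumerate}
\item It emits its upward packet at the first layer $l\ge0$, if any, by which it has accepted exactly $\hat d(v)-1$ upward packets.
\item It accepts every upward packet it hears, except those heard two or more layers after it emitted its own.
\item It becomes \emph{complete} when it has accepted $\hat d(v)$ upward packets or hears a downward packet, whichever comes first. It then emits its downward packet and fixes its output.
\end{enumerate}
By induction on height in the rooted tree, a noncentral node of height $h$ emits its upward packet at layer $h$. It accepts exactly the packets of its children, since that of its parent arrives at layer $h+2$ or later. A unique center has two children of maximal height. Its count therefore skips $\hat d(v)-1$, and it is complete at layer $\ecc(v)$. Two centers have equal heights, accept each other's packets, and are also complete at layer $\ecc(v)$. Completion then descends one level per layer, so every $v$ is complete at layer $\ecc(v)$.

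For general $J$, label each packet by its block $j$, and run the same rules for label $j$ with a delay of $j-1$ layers. Headers travel with block $1$. By Lemmas~\ref{lem:round} and~\ref{lem:sketch}, producing block $j$ requires only the headers and blocks $1,\dots,j$ of the inputs, which the node has stored. Node $v$ thus finishes at layer $\ecc(v)+J-1$. A message holds at most one upward and one downward packet, so $W=O(K\Lambda)$. This is the stated bound.

\emph{Realization as a GNN.} The map $R$ decodes an upward packet with $\nu=0$. It writes a count of $1$, the header, the subtree sum and the masses, scaled to integers, into coordinates reserved for that label. Summation over neighbors then multiplies the corresponding grid functions. Rule 2 depends only on the layer, so it can be applied to the sum. Downward packets are copied into separate coordinates. The first one with a given label that a noncentral node hears comes from its parent alone, so it can be read from the sum.

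Thus $E$, $R$ and $U$ are polynomial-time functions of polynomially many polynomially bounded integers. An integer $z$ is converted to unary by the gates $\mathrm{ReLU}(z-i+1)-\mathrm{ReLU}(z-i)$. A polynomial-time computation on bits has an efficiently constructible Boolean circuit of polynomial size. Its gates are realized exactly by $1-x$ and $\mathrm{ReLU}(x+y-1)$. The output is stored in fixed-point binary and read by a linear map.

Finally, for $J=1$ the private memory can be removed. Let the embedding of a node consist of its features, a layer counter that stops at $2N$, its output, and the at most two packets it has emitted so far. Each packet is stamped with its layer of emission, and the whole embedding serves as the message. Let $R$ use separate coordinates for each stamp. The sum in \eqref{eq:gnn} then contains everything the node has ever heard, so $U$ can recompute the private memory. This embedding has $O(K\Lambda)$ bits.

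\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Depth.} Take a path $x_0,\dots,x_{D-1}$ and attach two leaves to $x_{D-1}$. Let $d(x_{D-1})=3$, let the other path nodes have $d=2$, and let both leaves have underlying degree $b$. By \eqref{eq:lik}, $\PP(G\mid x_0)$ is proportional to $1/(b+1)$. The choices $b=1$ and $b=N$ give likelihoods whose ratio exceeds $e^2$, and $x_0$ cannot distinguish them in fewer than $D$ layers.

\emph{A family of trees.} The notation in the rest of this proof is local. Put
\begin{gather*}
C=10^4,\qquad k=\lfloor(N/(13C))^{1/3}\rfloor,\\
m=Ck^2,\qquad H=km,\qquad Q=12Ck.
\end{gather*}
For $X\subseteq\{1,\dots,k\}$, we build a tree $G_X$ around an edge $zw$. We specify the underlying degrees through $a_u=d(u)-2$.
\begin{itemize}
\item Node $w$ has $a_w=Q$ and $Q$ leaves $v_1,\dots,v_Q$, with $a_{v_i}=\beta_i=ik^2$.
\item Node $z$ has $a_z=H+k$, has $H$ leaves with $a=0$, and has a neighbor $c_j$ for each $j\in X$.
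\item Node $c_j$ has $a_{c_j}=4m$ and $m_j-1$ leaves with $a=0$, where $m_j=m+Ckj\le2m$.
\end{itemize}
Every node has $d(u)>\hat d(u)$, and uninfected neighbors supply the difference. The diameter is at most four. For large $k$, the number of nodes and all degrees are at most $13Ck^3\le N$.

We claim that for $X\ne X'$ there are indices $i,i'$ with
\begin{equation}\label{eq:cross}
\frac{\PP(G_X\mid v_i)\,\PP(G_{X'}\mid v_{i'})}{\PP(G_X\mid v_{i'})\,\PP(G_{X'}\mid v_i)}>e^4.
\end{equation}
Given the claim, the outputs at $v_1,\dots,v_Q$ cannot all agree on $G_X$ and $G_{X'}$. The features on the side of $w$ do not depend on $X$. This includes the distance feature of \cite{deeptrace}, which is identically $1$, and identifiers on that side can be held fixed. The outputs there are thus determined by the $LW$ bits sent from $z$ to $w$. Hence $2^{LW}\ge2^k$, and $k\ge N^{1/3}/51$ for large $N$. It remains to prove \eqref{eq:cross}.

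\emph{The likelihoods.} By \eqref{eq:rec}, $M_{c_j\to z}$ is proportional to the distribution function $\Gamma_j$ of a gamma variable with shape $m_j$ and rate $4m$. Its mean is $\theta_j=(1+j/k)/4$ and its variance is at most $1/(8m)$. Also, $M_{v_l\to w}(s)=(1-e^{-\beta_ls})/\beta_l$. Put $\lambda_i=\beta_i+Q+2$. Lemma~\ref{lem:int} with $S=\infty$ and two exchanges of the order of integration give
\begin{multline}\label{eq:probe}
\PP(G_X\mid v_i)\\
=A_XA'_i\int_0^\infty s^He^{-(H+k+\lambda_i)s}\rho_i(s)\prod_{l\in X}\Gamma_l(s)\,ds.
\end{multline}
Here $A_X>0$ does not depend on $i$, $A_i'>0$ does not depend on $X$, and
\[
\rho_i(s)=\int_0^\infty\lambda_ie^{-\lambda_ix}\prod_{l\ne i}\big(1-e^{-\beta_l(s+x)}\big)\,dx.
\]
Thus $0\le\rho_i\le1$, and $\rho_i(s)\ge1-Qe^{-k^2/4}$ for $s\ge1/4$.

For $0\le j\le k$, let $I_j$ be the interval with center $\theta_j+1/(8k)$ and radius $1/(16k)$. It lies in $[1/4,2/3]$. For $s\in I_j$, Chebyshev's inequality gives
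\begin{equation}\label{eq:cheb}
\begin{aligned}
\sum_{l\le j}\big(1-\Gamma_l(s)\big)&\le\sum_{r\ge0}\frac{32}{C(4r+1)^2}\le\frac{36}{C},\\
\Gamma_{j+1}(s)&\le\frac{32}{C}\qquad(j<k).
\end{aligned}
\end{equation}

\emph{Localizing the integral.} Let $j$ be the largest element on which $X$ and $X'$ differ, say $j\in X\setminus X'$. Define
\[
f(s)=H\log s-(H+k+Q+2)s+\sum_{l\in X,\ l>j}\log\Gamma_l(s).
\]
Let $\pi_i$ be the probability measure with density proportional to $e^{f(s)-\beta_is}$. It is the same for $X$ and $X'$.

Each $\Gamma_l$ is log-concave. Since $\Gamma_l(s)/s^{m_l}$ decreases, we also have $0\le s\Gamma_l'/\Gamma_l\le2m$. Hence $f$ is concave, $f''\le-H$ on $(0,1]$, and for large $k$,
\[
\beta_1\le f'(s)\le12H=\beta_Q\qquad\text{on }[1/4,2/3].
\]
Given one of the intervals $I_r$, with center $s^*$, choose $i$ with $|f'(s^*)-\beta_i|\le k^2$. The mode of $\pi_i$ is then within $k^2/H=1/(Ck)$ of $s^*$. It is therefore at least $1/(32k)$ from both endpoints of $I_r$. At these endpoints, the log-density is below its maximum by at least
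\[
\zeta=\frac{H}{2(32k)^2}=\frac{Ck}{2048}.
\]
The concave log-density lies above the chord from the mode to an endpoint, and below the extension of that chord beyond the endpoint. Integrating on both sides of the mode gives
\[
1-\pi_i(I_r)\le\frac{e^{-\zeta}}{1-e^{-\zeta}},
\]
which tends to zero as $k\to\infty$, uniformly in $X$, $X'$ and $r$.

\emph{Separation.} Choose $i$ in this way for $I_j$, and $i'$ for $I_{j-1}$. For $Y\in\{X,X'\}$, put
\[
Z_Y(i)=\int\rho_i\prod_{l\in Y,\ l\le j}\Gamma_l\;d\pi_i.
\]
By \eqref{eq:cheb}, for large $k$,
\begin{gather*}
Z_X(i)\ge\tfrac12,\qquad Z_{X'}(i')\ge\tfrac12,\\
Z_{X'}(i)\le1,\qquad Z_X(i')\le33/C.
\end{gather*}
When \eqref{eq:probe} is substituted into \eqref{eq:cross}, the prefactors and the normalizing constants of $\pi_i$ and $\pi_{i'}$ cancel. What remains is
\[
\frac{Z_X(i)\,Z_{X'}(i')}{Z_X(i')\,Z_{X'}(i)}\ge\frac{C}{132}>e^4.
\]
This proves \eqref{eq:cross} and the theorem.

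\begin{thebibliography}{99}
\bibitem{kojaku} S. Kojaku, L. H\'ebert-Dufresne, E. Mones, S. Lehmann, and Y.-Y. Ahn, ``The effectiveness of backward contact tracing in networks,'' \emph{Nature Physics}, vol. 17, 2021.
\bibitem{deeptrace} C. W. Tan, P.-D. Yu, S. Chen, and H. V. Poor, ``DeepTrace: Learning to optimize contact tracing in epidemic networks with graph neural networks,'' arXiv:2211.00880.
\bibitem{shah} D. Shah and T. Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, pp. 5163--5181, 2011.
\bibitem{ytf} P.-D. Yu, C. W. Tan, and H.-L. Fu, ``Epidemic source detection in contact tracing networks: Epidemic centrality in graphs and message-passing algorithms,'' arXiv:2201.06751.
\bibitem{yt} P.-D. Yu and C. W. Tan, ``Unraveling the viral spread of misinformation: Maximum-likelihood estimation and starlike tree approximation in Markovian spreading models,'' arXiv:2403.14890.
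\bibitem{loukas} A. Loukas, ``What graph neural networks cannot learn: Depth vs width,'' in \emph{Proc. ICLR}, 2020.
\bibitem{peleg} D. Peleg, \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.
\bibitem{ihler} A. T. Ihler, J. W. Fisher III, and A. S. Willsky, ``Loopy belief propagation: Convergence and effects of message errors,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
\bibitem{jain} V. Jain, F. Koehler, J. Liu, and E. Mossel, ``Accuracy-memory tradeoffs and phase transitions in belief propagation,'' in \emph{Proc. COLT}, 2019.
\bibitem{gao} F. Gao, ``Entropy estimate for $k$-monotone functions via small ball probability of integrated Brownian motion,'' \emph{Electron. Commun. Probab.}, vol. 13, 2008.
\bibitem{ks} K. Kopotun and A. Shadrin, ``On $k$-monotone approximation by free knot splines,'' \emph{SIAM J. Math. Anal.}, vol. 34, 2003.
\bibitem{gilmer} J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, and G. E. Dahl, ``Neural message passing for quantum chemistry,'' in \emph{Proc. ICML}, 2017.
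\bibitem{xu} K. Xu, W. Hu, J. Leskovec, and S. Jegelka, ``How powerful are graph neural networks?'' in \emph{Proc. ICLR}, 2019.
\bibitem{bb} M. Bagnoli and T. Bergstrom, ``Log-concave probability and its applications,'' \emph{Economic Theory}, vol. 26, 2005.
\end{thebibliography}

\end{document}
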